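\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\chol}{chol}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\vol}{vol}

\title{On the Role of Orthogonality in Reaching the Minimum Norm Solution\\ in Deep Nonlinear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy gradient descent on a wide network with one hidden layer is known to find a nearly optimal network for a norm-regularized objective. For deep nonlinear networks, existing guarantees concern fitting the data and do not compare the result with the best deep network. We prove such a comparison at every depth when the hidden weights are orthogonal. With all layers trained in the feature learning scaling, noisy Riemannian gradient flow comes arbitrarily close to the global minimum of the regularized loss over all networks of the same depth, of any widths, whose hidden weights have spectral norm at most one. The time required does not depend on the width. The result covers every smooth nonnegative convex loss, and activations such as tanh, softplus and GELU. For underdetermined problems it needs an arbitrarily weak skip connection from the input. For general data it needs instead a log-determinant penalty that vanishes with the noise. In particular, training reaches a nearly minimum norm solution.
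\end{abstract}

\section{Introduction}

Two questions run through the theory of deep learning. One is why a local method succeeds on a non-convex objective. The other is which of the many networks that fit the data it returns. For an underdetermined linear system $Ay=b$ both have a classical answer: gradient descent started in the row space of $A$ converges to the solution $\theta^\star$ of least norm.

Gruber and Avron \cite{GA} carried this principle over to deep linear networks, and then considered networks whose hidden weights are orthogonal. Their initialization is impossible in that model, yet their experiments often ended at $\theta^\star$. They asked when orthogonal networks reach the minimum norm solution. They also asked for a criterion that guarantees a least norm solution in nonlinear deep networks.

The second question asks for much more than zero training error. It asks for a global minimum of a non-convex problem in which the features of every layer must be chosen well. For one hidden layer this is possible because the objective is convex in the distribution of the neurons. With more layers, the cost of a neuron depends on the features of the layer below, and convexity is lost.

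In this work we show that orthogonality restores it. An orthogonal layer imposes a single condition: the Gram matrix of its outputs equals that of its inputs. This condition is \emph{linear} in the distributions of the neurons in the two layers. We then show that a local algorithm on an ordinary dense network can exploit this fact.

Let $J$ be the loss plus a ridge penalty on the output weights. Let $J^\star$ be its infimum over all networks of depth $h$, of any widths, with hidden weights of spectral norm at most one. Train an orthogonal network $w_t$ of width $m$ by Riemannian gradient flow with noise level $\tau$. Our main result, Theorem~\ref{thm:main}, gives
\[
\lim_{\tau\to0}\ \lim_{T\to\infty}\ \limsup_{m\to\infty}\ \sup_{t\ge T}\ \E J(w_t)=J^\star .
\]
The order of the limits matters. At a fixed width, ergodicity gives convergence as $t\to\infty$, but the general bounds on the time are exponential in $m$. Here one time works for all large widths. The theorem applies to the plain noisy flow when the inputs are linearly independent and a weak skip connection is present. It applies to general data, with or without that connection, when a penalty of order $\tau$ is added.

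We begin with the noiseless linear model, where a conservation law describes the limit exactly (Section~\ref{sec:linear}). We then develop the convex structure (Section~\ref{sec:orth}) and the effect of noise on individual neurons (Section~\ref{sec:noise}). The main theorem and its consequence for minimum norm solutions follow in Section~\ref{sec:main}.

\subsection{Related Work}

The closest results concern one hidden layer. Mei, Montanari and Nguyen \cite{MMN} and Hu et al.\ \cite{HRSS} proved global convergence of the noisy mean-field dynamics. Nitanda, Wu and Suzuki \cite{NWS} and Chizat \cite{Chizat} obtained rates by combining convexity with a logarithmic Sobolev inequality for a single neuron. Chen, Ren and Wang \cite{CRW} treated finite width through conditional entropies. Our Lemma~\ref{lem:entropy} adapts their strategy, without assuming a global inequality for a single neuron.

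For deep networks that learn features, the known guarantees have a different form. Nguyen and Pham \cite{NP} prove global convergence of unregularized mean-field networks under assumptions on the convergence of the trajectory. Chen, Vanden-Eijnden and Bruna \cite{CVB} train a single layer. In the maximal update parametrization \cite{YH}, Chen, Yang, Zhao and Gu \cite{CYZG} show that the error vanishes if the weights stop changing after finitely many steps. Tsipory et al.\ \cite{TGHSS} bound the training loss of Langevin dynamics in the standard parametrization. None of these results gives optimality of the norm. Lauditi, Bordelon and Pehlevan \cite{LBP} describe the Langevin equilibrium through Gram matrices, sending the time to infinity before the width.

Convex descriptions of deep learning are known for sums of parallel subnetworks \cite{HV,WEP} and after a change of variables \cite{FGZZ}. Jacot et al.\ \cite{JGHG} rewrite weight decay in terms of layerwise covariances. Our convex set is related to these, since a mixture of orthogonal networks is a block diagonal orthogonal network. To our knowledge, what is new is that gradient dynamics on a dense deep network reaches the optimum in width-independent time. Our log-determinant penalty is of the kind introduced by Fixman \cite{Fixman} for constrained molecules.

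Ablin \cite{Ablin} showed that a product of orthogonal matrices trains like a single one. The conservation law in Lemma~\ref{lem:linear} is the analogue of one found by Wu et al.\ \cite{Wu} for weight normalization.

\section{Preliminaries}

\subsection{Notation}

The data matrix is $A\in\R^{n\times d}$, with rows $a_1,\dots,a_n$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. If $A$ has rank $n$, then $\theta^\star=A^+b$. The Stiefel manifold $\St(p,q)=\{W\in\R^{p\times q}:WW^\T=I_p\}$ carries the Frobenius metric and its uniform (Haar) probability measure. For $M\succ0$, $\chol(M)$ is the lower triangular matrix with positive diagonal such that $\chol(M)\chol(M)^\T=M$. We use one symbol for a measure and its density.

We use three standard facts. Put $\Ent_\beta(F)=\int F\log F\,d\beta-(\int F\,d\beta)\log\int F\,d\beta$.
\begin{itemize}
\item[(F1)] Consider a non-explosive diffusion with generator $\alpha(\Delta-\grad V\cdot\grad)$ on a complete manifold, where $V$ is smooth and $\pi\propto e^{-V}$ is a probability measure. If its law at time $t$ is $F_t\pi$ and $F_0$ is bounded, then $F_t\le\sup F_0$, $\sqrt{F_t}$ is smooth for $t>0$, $\Ent_\pi(F_t)$ is nonincreasing, and
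$4\alpha\int_0^T\!\int|\grad\sqrt{F_t}|^2d\pi\,dt\le\Ent_\pi(F_0)$ \cite{BGL}.
\item[(F2)] The inequality $\Ent_\beta(v^2)\le c_\beta\int|\nabla v|^2d\beta$ holds for Haar measure on $SO(k)$, $k\ge3$, with $c_\beta=O(1/k)$ \cite[Chapter 5]{Meckes}. It holds for the uniform measure on a Euclidean ball. A product of measures satisfies it with the largest of their constants. Multiplying the density by $e^{-V}$ and normalizing multiplies the constant by at most $e^{\sup V-\inf V}$ \cite[Chapter 5]{BGL}.
\item[(F3)] A probability density $p$ on $\R^k$ satisfies $\int p^{1+2/k}\le c_k\int|\nabla\sqrt p|^2$ (the Gagliardo--Nirenberg inequality).
\end{itemize}

\subsection{Orthogonal linear networks}
\label{sec:linear}

The model of \cite{GA} is $y=W_1\cdots W_hx$ with $W_l\in\St(d,d)$ and $x\in\R^d$, where $A$ has rank $n$. Let $y_\perp$ be the projection of $y$ onto $\ker A$.

\begin{lemma}\label{lem:linear}
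Riemannian gradient flow on $\frac12|Ay-b|^2$ conserves $e^{h|y|^2/4}\,y_\perp$. If $y$ converges to a solution at distance $\delta$ from $\theta^\star$, then
\[
\delta=|y_\perp(0)|\exp\Big(-\tfrac h4\big(|\theta^\star|^2+\delta^2-|x(0)|^2\big)\Big).
\]
\end{lemma}
\begin{proof}
Let $g=A^\T(Ay-b)$. A Euclidean gradient $E$ at $W$ gives the Riemannian gradient $\frac12(EW^\T-WE^\T)W$. So each hidden layer contributes $-\frac12(|y|^2g-\langle g,y\rangle y)$ to $\dot y$, while $x$ contributes $-g$. Hence $\dot y_\perp=\frac h2\langle g,y\rangle y_\perp$ and $\frac d{dt}|y|^2=-2\langle g,y\rangle$, which proves the first claim. The second follows because $|y|=|x|$ and every solution equals $\theta^\star+y_\perp$.
\end{proof}

If $|x(0)|<|\theta^\star|$, the error is therefore exponentially small in the depth, which is consistent with the experiments in \cite{GA}. The limit still depends on the initialization. With noise and a ridge penalty we will obtain a guarantee that does not, and that holds for nonlinear networks.

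\subsection{Deep orthogonal networks}

Fix a depth $h\ge1$, an activation $\sigma$ and a skip strength $s\ge0$. A network $w=(W_1,\dots,W_h,x)$ with hidden widths $m_1,\dots,m_h$ computes
\begin{equation}\label{eq:net}
X_1=A,\qquad Z_l=\sqrt{m_l}\,X_lW_l,\qquad
X_{l+1}=\Big[\frac{\sigma(Z_l)}{\sqrt{m_l}},\ sA\Big],\qquad
f=\frac{\sigma(Z_h)\,x}{\sqrt{m_h}}\in\R^n .
\end{equation}
The block $sA$ is omitted when $s=0$. If in addition $\sigma(z)=z$, then $f=AW_1\cdots W_hx$. For a smooth convex loss $L:\R^n\to[0,\infty)$ and $\lambda>0$, define
\[
J(w)=L(f)+\frac\lambda2|x|^2,\qquad
J^\star=\inf\big\{J(w):\ m_1,\dots,m_h\text{ arbitrary},\ \|W_l\|\le1\text{ for all }l\big\}.
\]
We call the networks in this infimum \emph{contractive}. They may ignore the skip connection, so they include those that have none.

The network that we train is \emph{orthogonal}. Its widths are $m_l=m$ if $s=0$ and $m_l=m+(l-1)d$ if $s>0$. Its weights are $W_1\in\St(d,m)$, $W_l\in\St(m_l,m_l)$ for $l\ge2$, and $x\in\R^{m_h}$. We write $\Phi_l=X_lX_l^\T$ for $l\ge2$, and set $\Phi_1=I_d$.

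\paragraph{Standing assumptions.}
The activation is real analytic and nonconstant, and $\sigma'$, $\sigma''$ and $\sigma(z)-z\sigma'(z)$ are bounded. This includes tanh, the sigmoid, softplus, GELU, SiLU and the identity, with any gain. The functions $y\mapsto\sigma(a_i\cdot y)$ on $\R^d$ are linearly independent. This holds if $A$ has rank $n$. It also holds if $\sigma$ is not a polynomial and the rows are nonzero and pairwise non-parallel \cite{Du}.

\paragraph{Training.}
For $\tau>0$ and $\kappa\in\{0,1\}$, the weights follow
\begin{equation}\label{eq:sde}
dw_t=-\grad J_\tau(w_t)\,dt+\sqrt{2\tau/m}\;dB_t,\qquad
J_\tau=J-\frac{\kappa\tau}2\sum_{l=2}^h\log\det\Big(\Phi_l+\frac1mI\Big),
\end{equation}
meaning the diffusion with generator $\frac\tau m\Delta-\grad J_\tau\cdot\grad$ on the manifold of orthogonal networks. It does not explode, since only $x$ is unbounded and $x\cdot\nabla_xJ\ge-L(0)$. The scaling of \eqref{eq:net} and \eqref{eq:sde} is the feature learning scaling of \cite{YH}. We assume that one of two cases holds.
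\begin{itemize}
\item[(a)] $\kappa=0$, and for some $c>0$ all orthogonal networks satisfy $\Phi_l\succeq cI$ for all $l$. This is true whenever $A$ has rank $n$ and $s>0$, since $\Phi_l\succeq s^2AA^\T$ for $l\ge2$. It is also true for the linear model with $s=0$.
\item[(b)] $\kappa=1$, with no further condition.
\end{itemize}

The \emph{standard initialization} takes the $W_l$ uniform and $x\sim N(0,I/m_h)$, independently. An initial law is \emph{$K$-admissible} if its density with respect to the standard one is at most $e^{Km}$, and it is supported where $|x|\le K$ and $\Phi_l\succeq I/K$ for all $l$.

\paragraph{Constants.}
The symbol $C_0$ denotes constants that depend only on $A,\sigma,s,h$ and $c$. The symbol $C$ may also depend on $L,\lambda,\tau,K$, and on the chain $\mu$ and the number $R$ introduced below. The symbol $C_r$ may depend in addition on a radius $r$. None of them depends on $m$ or $t$. Terms $o(1)$ tend to zero as $m\to\infty$ with all these parameters fixed, uniformly in the time and in the admissible initialization. We always take $m$ sufficiently large.

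\section{The Role of Orthogonality in Making the Problem Convex}
\label{sec:orth}

\subsection{Networks as chains of measures}

Put $n_1=d$ and $\phi_1(y)=\sigma(Ay)$. For $l\ge2$ put $n_l=n$ and $\phi_l(y)=\sigma(y)$. The \emph{state} $y_{lj}\in\R^{n_l}$ of neuron $j$ in layer $l$ is column $j$ of $\sqrt{m_1}W_1$ if $l=1$, and of $Z_l$ otherwise. In the last layer we append the coordinate $\xi_j=\sqrt{m_h}\,x_j$.

Let $\mu=(\mu_1,\dots,\mu_h)$ be compactly supported probability measures on these state spaces, and define
\[
\Phi_1^\mu=I_d,\qquad
\Phi^\mu_{l+1}=\int\phi_l\phi_l^\T d\mu_l+s^2AA^\T,\qquad
J(\mu)=L\Big(\int\xi\phi_h\,d\mu_h\Big)+\frac\lambda2\int\xi^2d\mu_h .
\]
We call $\mu$ a \emph{chain} if
\begin{equation}\label{eq:chain}
\int yy^\T d\mu_l=\Phi_l^\mu\qquad(1\le l\le h).
\end{equation}
The empirical measures of an orthogonal network form a chain with the same $\Phi_l$ and the same $J$. Those of a contractive network satisfy \eqref{eq:chain} with $\preceq$. The constraints are affine, so chains form a convex set on which $J$ is convex. Since $\sigma$ is Lipschitz, induction gives $\tr\Phi_l^\mu\le C_0$ for every chain.

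For $v\ne0$, the analytic function $v\cdot\phi_l$ is not identically zero, so it vanishes only on a null set. Consequently
\begin{equation}\label{eq:pd}
\int\phi_l\phi_l^\T d\eta\succ0\quad\text{whenever the probability measure $\eta$ has a density.}
\end{equation}
Our first step replaces an arbitrary competitor by a chain of finite entropy.

\begin{lemma}\label{lem:competitor}
For every $\varepsilon>0$ there is a chain $\mu$ with bounded densities such that $J(\mu)\le J^\star+\varepsilon$. In particular, $H(\mu):=\sum_l\int\mu_l\log\mu_l$ is finite.
\end{lemma}
\begin{proof}
Let $\mu^0$ be the empirical measures of a contractive network with $J\le J^\star+\varepsilon/2$. For $0<\delta<1$ define successively
\[
D_l=\Phi_l^\mu-(1-\delta)\int yy^\T d\mu_l^0,\qquad \mu_l=(1-\delta)\mu_l^0+\delta\eta_l,
\]
where $\eta_l$ is the law of $(D_l/\delta)^{1/2}e$, with $e$ uniform on $[-\sqrt3,\sqrt3]^{n_l}$. Under $\eta_h$, the coordinate $\xi$ is independent and uniform on $[-1,1]$.

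We have $D_1\succeq\delta I$. If $D_l\succ0$, then $\eta_l$ has a density, and contractivity and \eqref{eq:pd} give $D_{l+1}\succeq\delta\int\phi_l\phi_l^\T d\eta_l\succ0$. So the construction is well defined, and it produces a chain. Its output is $1-\delta$ times the original one, so $J(\mu)\to J(\mu^0)$ as $\delta\to0$.

Fix a small $\delta$. Convolve each $\mu_l^0$ with the uniform law on a small ball, and repeat the construction. The matrices $D_l$ and the value $J(\mu)$ depend continuously on the radius of the ball. For a small radius the $D_l$ remain positive definite, and the resulting chain has the required properties.
\end{proof}

\subsection{Free coordinates}

A single neuron cannot move without violating \eqref{eq:chain}. We therefore introduce coordinates with no constraints. A \emph{configuration} consists of matrices $G_l\in\R^{n_l\times m_l}$ and a vector $\xi\in\R^{m_h}$. Let $g_{lj}$ be the columns of $G_l$. Put $\omega_{lj}=g_{lj}$ for $l<h$ and $\omega_{hj}=(g_{hj},\xi_j)$, and let $\nu_l$ be the empirical measure of the $\omega_{lj}$. Starting from $\Phi_1=I_d$, define
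\begin{equation}\label{eq:rec}
\begin{gathered}
S_l=\int gg^\T d\nu_l,\qquad Y_l=\chol(\Phi_l)\chol(S_l)^{-1},\\
\Phi_{l+1}=\int\phi_l(Y_lg)\phi_l(Y_lg)^\T d\nu_l+s^2AA^\T,\qquad
f=\int\xi\,\phi_h(Y_hg)\,d\nu_h .
\end{gathered}
\end{equation}
Since $Y_lS_lY_l^\T=\Phi_l$, the states $y_{lj}=Y_lg_{lj}$ form a chain. Thus $J$ and $J_\tau$ are functions of $\nu$. Set
\[
\Psi(\nu)=\frac{J_\tau}\tau+\frac12\sum_l\frac{m_l}m\tr S_l,\qquad
U=m\Psi=\frac{mJ_\tau}\tau+\frac12\sum_l|G_l|^2 .
\]
The formula for $\Psi$ makes sense for all compactly supported probability measures for which the $S_l$ and $\Phi_l$ are positive definite. For $R\ge2$, let $\K_R$ be the compact set of configurations with
\[
I/R\preceq S_l\preceq RI,\qquad \Phi_l\succeq I/R\qquad(1\le l\le h),\qquad \int\xi^2d\nu_h\le R .
\]

\begin{lemma}\label{lem:variation}
At each configuration in $\K_{2R}$ there are smooth functions $\psi_l$ with the following properties.
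\begin{enumerate}
\item For compactly supported probability measures $\nu'_l$,
\[
\frac d{d\epsilon}\Big|_{0^+}\Psi\big((1-\epsilon)\nu+\epsilon\nu'\big)=\sum_l\int\psi_l\,d(\nu_l'-\nu_l).
\]
Moreover, $\nabla_{\omega_{lj}}U=\frac m{m_l}\nabla\psi_l(\omega_{lj})$.
\item We have $|\psi_l(0)|\le C$ and $|\nabla\psi_l(\omega)|+|\omega\cdot\nabla\psi_l(\omega)-2\psi_l(\omega)|\le C(1+|\omega|)$.
\item If one neuron of layer $l$ moves from $\omega$ to $\omega'$, both of norm at most $2r$, then $U$ changes by $\psi_l(\omega')-\psi_l(\omega)+o(1)$, uniformly.
\end{enumerate}
\end{lemma}
\begin{proof}
We work on $\K_{3R}$. The measure $\nu_l$ enters $\Psi$ directly only through the integrals in \eqref{eq:rec} and through $\int\xi^2d\nu_h$. The chain rule gives the first claim, with
\begin{align*}
\psi_l(g)&=g^\T M_lg+\phi_l(Y_lg)^\T N_l\,\phi_l(Y_lg)\qquad(l<h),\\
\psi_h(g,\xi)&=g^\T M_hg+\frac\xi\tau\,\nabla L(f)\cdot\phi_h(Y_hg)+\frac\lambda{2\tau}\xi^2 .
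\end{align*}
The matrices $M_l,N_l$ are smooth functions of the $S_k$, the $\Phi_k$, $f$, and the derivatives with respect to $Y_k$ of the integrals in \eqref{eq:rec}. The integrands of those derivatives are bounded by $C(1+|\omega|^2)$. So all coefficients are bounded by $C$, as are $Y_l$ and $Y_l^{-1}$. The second claim follows because $\sigma'$ and $\sigma(z)-z\sigma'(z)$ are bounded.

Now move one neuron along the segment from $\omega$ to $\omega'$. By induction over the layers, the $S_k$, $Y_k$, $\Phi_k$ and $f$ change by at most $C_r/m$, so the configuration stays in $\K_{3R}$. The integrands of the $Y_k$-derivatives are Lipschitz in $Y_k$ with constant $C(1+|\omega|^3)$, since $\sigma''$ is bounded. Also $\int|\omega|^3d\nu_k\le C\sqrt m$, because the second moment is bounded and $\max_j|\omega_{kj}|\le C\sqrt m$. Hence all coefficients change by at most $C_rm^{-1/2}$. Integrating the gradient of $U$ along the segment proves the third claim.
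\end{proof}

From now on $\mu$ is a chain with bounded densities. At a given configuration, let $\hat\mu_l$ be the image of $\mu_l$ under $y\mapsto Y_l^{-1}y$, with $\xi$ unchanged, and put
\[
\Gamma_l=\int\psi_l\,d\hat\mu_l+\int\hat\mu_l\log\hat\mu_l .
\]
On $\K_{2R}$ we have $|\Gamma_l|\le C$, and $\hat\mu_l$ is supported in a ball of radius $C$ about the origin. The next lemma transfers the convexity of chains to the free coordinates. It is the reason for using triangular factors in \eqref{eq:rec}.

\begin{lemma}\label{lem:convex}
On $\K_{2R}$,
\[
J_\tau+\tau\sum_l\Big(\Gamma_l-\int\psi_l\,d\nu_l\Big)
\le J(\mu)+\tau H(\mu)+C_0\tau+C\sum_l\|S_l-I\|+o(1).
\]
\end{lemma}
\begin{proof}
Consider the path $\nu^\epsilon=(1-\epsilon)\nu+\epsilon\hat\mu$. We claim that along it every $Y_l$ is constant and $\Phi_l^\epsilon=(1-\epsilon)\Phi_l+\epsilon\Phi_l^\mu$. The formula for $\Phi_l^\epsilon$ is true for $l=1$. If it is true for $l$, then \eqref{eq:chain} gives
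\[
Y_lS_l^\epsilon Y_l^\T=(1-\epsilon)\Phi_l+\epsilon\int yy^\T d\mu_l=\Phi_l^\epsilon .
\]
The matrix $Y_l\chol(S_l^\epsilon)$ is lower triangular with positive diagonal, so it equals $\chol(\Phi_l^\epsilon)$. Thus $Y_l^\epsilon=Y_l$, and \eqref{eq:rec} gives the formula for $l+1$.

It follows that $f$ is affine along the path. Hence $J$ is convex along it, and its derivative at $\epsilon=0$ is at most $J(\mu)-J$.

Let $e_l=\tr\big(\Phi_l^{-1}(\Phi_l^\mu-\Phi_l)\big)$, so that $e_1=0$. The derivative of $S_l^\epsilon$ is $\dot S_l=Y_l^{-1}(\Phi_l^\mu-\Phi_l)Y_l^{-\T}$, and $\tr(S_l^{-1}\dot S_l)=e_l$. Therefore $\tr\dot S_l\le e_l+C\|S_l-I\|$. The derivative of $\log\det(\Phi_l^\epsilon+I/m)$ is $e_l+o(1)$. By Lemma~\ref{lem:variation},
\[
\sum_l\int\psi_l\,d(\hat\mu_l-\nu_l)
\le\frac{J(\mu)-J}\tau+\frac{1-\kappa}2\sum_le_l+C\sum_l\|S_l-I\|+o(1).
\]
The second term vanishes in case (b). It is at most $C_0$ in case (a), where $e_l\le\tr\Phi_l^\mu/c$.

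Finally, a change of variables gives
\[
\int\hat\mu_l\log\hat\mu_l=\int\mu_l\log\mu_l+\tfrac12\log\det\Phi_l-\tfrac12\log\det S_l .
\]
We have $|\log\det S_l|\le C\|S_l-I\|$, and in both cases $J_\tau-J+\frac\tau2\sum_l\log\det\Phi_l\le C_0\tau$. Adding these estimates proves the lemma.
\end{proof}

\section{The Role of Noise in Deep Orthogonal Networks}
\label{sec:noise}

Let $\vol$ be the product of the uniform probability measures for the $W_l$ and Lebesgue measure for $\xi=\sqrt{m_h}\,x$. Let $\rho_t$ be the density of $w_t$ with respect to $\vol$. The invariant law is $\pi=\mathcal Z^{-1}e^{-mJ_\tau/\tau}\vol$, and we write $F_t$ for the density of $w_t$ with respect to $\pi$. Define
\[
\F(t)=\E J_\tau(w_t)+\frac\tau m\int\rho_t\log\rho_t\,d\vol,\qquad
\I(t)=\frac1{m^2}\int|\grad\sqrt{F_t}|^2d\pi .
\]
Since $\F(t)=\frac\tau m(\Ent_\pi(F_t)-\log\mathcal Z)$, this free energy is nonincreasing. The bound $J_\tau\ge\frac\lambda2|x|^2-C_0\tau$ gives $\mathcal Z\le e^{Cm}$. Admissibility gives $F_0\le\mathcal Ze^{Cm}$, and hence $\Ent_\pi(F_0)\le Cm$. By (F1),
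\begin{equation}\label{eq:apriori}
\rho_t\le e^{Cm}e^{-mJ_\tau/\tau},\qquad \int_0^\infty\I(t)\,dt\le C .
\end{equation}
So $\I$ becomes small at some time that is bounded independently of the width. We will show that the free energy is nearly optimal at such a time.

\subsection{From weights to configurations}

For a probability density $q=u^2e^{-U}$ on configurations, write $\D(q)=\frac1m\int|\nabla u|^2e^{-U}$.

\begin{lemma}\label{lem:transfer}
There is an $R$, independent of $m$ and $t$, with the following property. For every $t>0$ there is a probability density $q=u^2e^{-U}$, with $u$ smooth and supported in $\K_{2R}$, such that
\begin{gather*}
\D(q)\le C\I(t)+o(1),\qquad \E_q\|S_l-I\|=o(1),\\
\F(t)\le\E_qJ_\tau+\frac\tau m\int q\log q+C_0\tau+C\I(t)+o(1).
\end{gather*}
\end{lemma}
\begin{proof}
We omit $t$ from the notation.

\emph{Step 1: the part of the weights seen by the data.}
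Put $Q_1=W_1$. For $l\ge2$ put $V_l=\chol(\Phi_l)^{-1}X_l$ and $Q_l=V_lW_l$, both in $\St(n,m_l)$. The states of layer $l$ are the columns of $\sqrt{m_l}\chol(\Phi_l)Q_l$. Thus $V_l$ is a function of $Q_1,\dots,Q_{l-1}$, and $J_\tau$ is a function of $(Q,x)$.

These definitions make sense almost everywhere. Indeed, suppose $\Phi_l\succ0$ and condition on the lower layers. Then $Q_l$ is uniform, so its first $n$ columns have a joint density when $m$ is large. The determinant of the corresponding $n$ feature vectors is a nonzero analytic function of those columns. Hence $\sigma(Z_l)$ has rank $n$ almost surely, and $\Phi_{l+1}\succ0$.

Under $\vol$ the $Q_l$ are independent and uniform. Given $(Q,x)$, the matrices $W_2,\dots,W_h$ are independent and uniform on the sets $\{W_l:V_lW_l=Q_l\}$, each of which is isometric to $O(m_l-n)$. We call their product the fiber, and denote averages over it by a bar.

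The fiber has $2^{h-1}$ components of equal measure. The entropy of $F$ on the fiber is the average of its entropies on the components, plus a term of at most $(h-1)\log2$. Apply (F2) on each component, and recall that $J_\tau$ is constant on fibers. This gives
\begin{equation}\label{eq:fiber}
\int\rho\log\rho\,d\vol\le\int\bar\rho\log\bar\rho\,d\vol+Cm\I+h\log2 .
\end{equation}

\emph{Step 2: gradients of fiber averages.}
We claim that wherever $\Phi_l\succeq I/(2R)$ for all $l$,
\begin{equation}\label{eq:lift}
\big|\grad_{Q,x}\sqrt{\bar F}\big|^2\le C\,\overline{|\grad\sqrt F|^2}.
\end{equation}
Take a curve in $(Q,x)$ through such a point. Since $\sigma$ is Lipschitz, \eqref{eq:net} gives by induction $|\dot X_l|+|\dot V_l|\le C|\dot Q|$.

Every tangent vector $\dot V$ to a Stiefel manifold equals $V\Omega$ for the skew matrix
\[
\Omega=V^\T\dot V-\dot V^\T V+V^\T V\dot V^\T V,\qquad |\Omega|\le3|\dot V| .
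\]
We can therefore write the curves as $V_l(0)P_l$ and $Q_l(0)O_l$, where $P_l$ and $O_l$ are curves of orthogonal matrices that start at $I$ with speed at most $C|\dot Q|$. The map $W_l\mapsto P_l^\T W_lO_l$ carries fibers to fibers, preserves their uniform measures, and has initial speed at most $C|\dot Q|$. Differentiating $\bar F$ along this map and applying the Cauchy--Schwarz inequality proves \eqref{eq:lift}.

\emph{Step 3: Gaussian coordinates.}
Let $\gamma$ be the standard Gaussian density of $G=(G_1,\dots,G_h)$, which has $N\le C_0m$ coordinates. Under $\gamma$, the matrices $Q_l=\chol(S_l)^{-1}G_l/\sqrt{m_l}$ are independent, uniform, and independent of the $S_l$. This parametrization of the states agrees with \eqref{eq:rec}. Put
\[
p(G,\xi)=\bar\rho\big(Q(G),\xi\big)\,\gamma(G).
\]
Under $p$, the pair $(Q,x)$ has its law at time $t$, and the $S_l$ have the same law as under $\gamma$. In particular,
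\begin{equation}\label{eq:gauss}
\int\bar\rho\log\bar\rho\,d\vol=\int p\log p+\frac N2\log(2\pi e).
\end{equation}
We have $p=v^2e^{-U}$, where $v$ is a constant multiple of $\sqrt{\bar F}$. On $\K_{2R}$, the derivative of $(G,\xi)\mapsto(Q,x)$ has norm at most $C/\sqrt m$. So \eqref{eq:lift} yields
\begin{equation}\label{eq:energy}
\frac1m\int_{\K_{2R}}|\nabla v|^2e^{-U}\le C\I .
\end{equation}

\emph{Step 4: the choice of $R$.}
By \eqref{eq:apriori},
\[
p\le e^{Cm}\,\gamma\,e^{-mJ/\tau}\prod_{l\ge2}\det(\Phi_l+I/m)^{\kappa m/2}.
\]
The constants in this step do not depend on $R$. The determinants are bounded above, so $p\le e^{Cm}$ and $\E_pe^{mJ/(2\tau)}\le e^{Cm}$. Consequently $\E_pJ^2\le C$, and the event $|x|^2>R$ has probability at most $e^{-m}$ for large $R$.

In case (b), if some $\Phi_l$ has an eigenvalue below $1/R$, the product of determinants is at most $(C_0/R+C_0/m)^{m/2}$. So this event also has probability at most $e^{-m}$ when $R$ and $m$ are large. In case (a) it is empty for large $R$. Standard concentration of Gaussian sample covariance matrices controls the $S_l$. We can therefore fix $R$ so that the complement of $\K_R$ has $p$-probability exponentially small in $m$.

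\emph{Step 5: localization.}
Let $\zeta\in[0,1]$ be a product of fixed smooth cutoffs in the $S_l$, the $\Phi_l$ and $|x|^2$, equal to one on $\K_R$ and supported in $\K_{2R}$. Then $|\nabla\zeta|\le C/\sqrt m$. Put $a=\int\zeta^2p$ and $q=\zeta^2p/a$, so that $1-a$ is exponentially small.

The bound on $\D(q)$ follows from \eqref{eq:energy}. The bound on $\E_q\|S_l-I\|$ follows from $q\le2p$. Since $\E_pJ^2\le C$ and $|J_\tau-J|\le C\log m$, we also have $\E_pJ_\tau=\E_qJ_\tau+o(1)$. Using $\log p\le Cm$ and $-\zeta^2\log\zeta^2\le1$,
\[
\int p\log p\le a\int q\log q+1+Cm(1-a)\le\int q\log q+1+o(1).
\]
The last step uses $\int q\log q\ge-Cm$, which holds because $\K_{2R}$ has volume at most $e^{Cm}$. Combining this with \eqref{eq:fiber} and \eqref{eq:gauss} completes the proof.
\end{proof}

\subsection{Equilibrium of individual neurons}

When $\D(q)$ is small, a typical neuron is close to equilibrium given the others, at least within a fixed ball. This bounds the entropy of $q$. A few very large neurons may still carry a fixed share of the second moments, so they need a separate argument.

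\begin{lemma}\label{lem:entropy}
Let $q=u^2e^{-U}$ be a probability density with $u$ smooth and supported in $\K_{2R}$, and suppose $\D(q)\le1$. For every sufficiently large $r$,
\[
\frac1m\int q\log q\le\E_q\sum_l\Big(\Gamma_l-\int\psi_l\,d\nu_l\Big)+\frac Cr+C_r\sqrt{\D(q)}+o(1).
\]
\end{lemma}
\begin{proof}
Let $q_{lj}$ be the conditional density of $\omega_{lj}$ given all other neurons. Conditioning reduces entropy, so the chain rule gives
\begin{equation}\label{eq:han}
\int q\log q\le\sum_{l,j}\E_q\int q_{lj}\log q_{lj}.
\end{equation}
Let $B$ be a ball about the origin with radius in $[r,2r]$. We take $r\ge1$ so large that $B$ always contains the support of $\hat\mu_l$, and we split each integral at $B$.

\emph{Inside the ball.}
Fix the other neurons so that $q_{lj}(B)>0$, and let $\beta$ be the probability density on $B$ proportional to $e^{-U}$. By Lemma~\ref{lem:variation}, $U$ oscillates by at most $C_r$ on $B$. Apply (F2) to $\sqrt{q_{lj}/\beta}$. Since $q_{lj}(B)\log q_{lj}(B)\le0$, averaging over the other neurons gives
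\[
\E_q\int_Bq_{lj}\log\frac{q_{lj}}\beta\le C_r\int|\nabla_{\omega_{lj}}u|^2e^{-U}.
\]
At a configuration in the support of $q$ with $\omega_{lj}\in B$, the third claim of Lemma~\ref{lem:variation} gives
\[
\log\beta(\omega_{lj})=-\psi_l(\omega_{lj})-\log\int_Be^{-\psi_l}+o(1)\le\Gamma_l-\psi_l(\omega_{lj})+o(1).
\]
The inequality is Jensen's inequality with respect to $\hat\mu_l$. After division by $m$, the inner parts of \eqref{eq:han} therefore sum to at most
\begin{equation}\label{eq:inner}
\E_q\sum_l\int_B(\Gamma_l-\psi_l)\,d\nu_l+C_r\D(q)+o(1).
\end{equation}

\emph{Outside the ball.}
Let $k$ be the dimension of $\omega_{lj}$. The inequality $\log z\le kz^{1/k}$, the Cauchy--Schwarz inequality and (F3) give
\[
\int_{B^c}q_{lj}\log q_{lj}\le C\,q_{lj}(B^c)^{1/2}\Big(\int|\nabla\sqrt{q_{lj}}|^2\Big)^{1/2}.
\]
On $\K_{2R}$, at most $Cm/r^2$ neurons lie outside $B$. Also $|\nabla U|^2\le Cm$ there, by Lemma~\ref{lem:variation}. Hence
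\[
\sum_{l,j}\E_q\int|\nabla\sqrt{q_{lj}}|^2=\int|\nabla\sqrt q|^2\le2m\D(q)+\tfrac12\E_q|\nabla U|^2\le Cm .
\]
By Cauchy--Schwarz again, the outer parts of \eqref{eq:han} sum to at most $Cm/r$.

\emph{Restoring the large neurons.}
Average \eqref{eq:inner} over the radius of $B$ with a smooth weight on $[r,2r]$. This replaces the indicator of $B$ by $1-\chi$. Here $\chi$ is smooth and radial, vanishes for $|\omega|\le r$, equals one for $|\omega|\ge2r$, and satisfies $|\nabla\chi|\le C/r$. Since $|\Gamma_l|\int\chi\,d\nu_l\le C/r^2$, it remains to prove
\begin{equation}\label{eq:tail}
\E_q\sum_l\int\chi\psi_l\,d\nu_l\le\frac Cr+C\sqrt{\D(q)} .
\end{equation}
Let $\mathcal V$ be the vector field with components $\chi(\omega_{lj})\,\omega_{lj}$, which dilates the large neurons. On $\K_{2R}$ we have $|\mathcal V|^2\le Cm$ and $|\operatorname{div}\mathcal V|\le Cm/r^2$. Integration by parts gives
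\[
\E_q[\mathcal V\cdot\nabla U]=\E_q\operatorname{div}\mathcal V+2\int u\,\mathcal V\cdot\nabla u\;e^{-U}
\le\frac{Cm}{r^2}+Cm\sqrt{\D(q)} .
\]
By Lemma~\ref{lem:variation} and the bound $\int\chi\,(1+|\omega|)\,d\nu_l\le C/r$,
\[
\frac1m\mathcal V\cdot\nabla U=\sum_l\int\chi\,\omega\cdot\nabla\psi_l\,d\nu_l\ge2\sum_l\int\chi\psi_l\,d\nu_l-\frac Cr .
\]
This proves \eqref{eq:tail}.
\end{proof}

\section{Convergence to the Minimum Norm Solution}
\label{sec:main}

We can now prove the main result. The initialization affects the bounds on the time and the width, through $K$, but not the value that is guaranteed.

\begin{theorem}[global optimality at every depth]\label{thm:main}
Suppose the standing assumptions hold, together with case (a) or case (b). For every $\varepsilon>0$ there is a $\tau_0>0$ with the following property. For every $\tau\in(0,\tau_0]$ and every $K$, there are finite $T$ and $m_0$ such that the solution of \eqref{eq:sde} satisfies
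\[
J^\star\le\E J(w_t)\le J^\star+\varepsilon
\]
for all widths $m\ge m_0$, all $K$-admissible initializations, and all times $t\ge T$.
\end{theorem}
\begin{proof}
Orthogonal networks are contractive, so $J\ge J^\star$ everywhere. By Lemma~\ref{lem:competitor}, fix a chain $\mu$ with bounded densities and $J(\mu)\le J^\star+\varepsilon/4$. It does not depend on $\tau$.

Fix $\tau<\lambda$ and $K$. By \eqref{eq:apriori}, there is a time $t_0\in(0,T]$ with $\I(t_0)\le C/T$. Let $R$ and $q$ be given by Lemma~\ref{lem:transfer} at that time. For large $T$ and $m$ we have $\D(q)\le1$, so Lemma~\ref{lem:entropy} applies. Together with Lemma~\ref{lem:convex}, it gives
\begin{align*}
\F(t_0)&\le\E_q\Big[J_\tau+\tau\sum_l\Big(\Gamma_l-\int\psi_l\,d\nu_l\Big)\Big]+C_0\tau+\frac Cr+\frac{C_r}{\sqrt T}+o(1)\\
&\le J(\mu)+\tau\big(H(\mu)+C_0\big)+\frac Cr+\frac{C_r}{\sqrt T}+o(1).
\end{align*}
Choose $r$, then $T$, then $m_0$, so that the last three terms sum to at most $\varepsilon/4$. The free energy is nonincreasing, so for all $t\ge T$,
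\[
\F(t)\le J^\star+\frac\varepsilon2+\tau\big(H(\mu)+C_0\big).
\]

The relative entropy of $\rho_t$ with respect to the standard initialization is nonnegative. Hence $\int\rho_t\log\rho_t\,d\vol\ge-\frac{m_h}2(\E|x|^2+\log2\pi)$. Since $m_h\le2m$, $|x|^2\le2J/\lambda$ and $J_\tau\ge J-C_0\tau$, we obtain
\[
\F(t)\ge\Big(1-\frac{2\tau}\lambda\Big)\E J(w_t)-C_0\tau .
\]
Neither $H(\mu)$ nor $C_0$ depends on $\tau$ or $K$. The last two displays therefore prove the theorem for all sufficiently small $\tau$.
\end{proof}

The theorem also covers the standard initialization. Under it, the configuration in \eqref{eq:rec} is standard Gaussian. By the law of large numbers and \eqref{eq:pd}, $|x|$ converges in probability to one and each $\Phi_l$ to a positive definite matrix. So, after conditioning on an event of probability $1-o(1)$, the law is $K$-admissible for a fixed $K$. Markov's inequality then gives $J(w_t)\le J^\star+\sqrt\varepsilon$ with probability at least $1-\sqrt\varepsilon-o(1)$, at each time $t\ge T$.

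We finally return to the question of \cite{GA}. Let $L(f)=\frac12|f-b|^2$, and let
\[
N^\star=\inf\{|x|:\ w\text{ is a contractive network of depth $h$ with }f=b\}.
\]
This number is finite, because $\sigma(Z_h)$ has rank $n$ for almost every wide orthogonal network, as shown in the proof of Lemma~\ref{lem:transfer}. For an orthogonal network, $|x|$ is the product of the spectral norms of all the layers.

\begin{corollary}\label{cor:minnorm}
Let $\delta>0$ and $0<\lambda\le\delta/((N^\star)^2+\delta)$. Choose $\tau$, $T$ and $m_0$ as in Theorem~\ref{thm:main} with $\varepsilon=\lambda\delta/2$. Then for all $m\ge m_0$ and $t\ge T$,
\[
\E|f-b|^2\le\delta\qquad\text{and}\qquad\E|x|^2\le(N^\star)^2+\delta .
\]
In the linear model with $s=0$, the vector $y=W_1\cdots W_hx$ satisfies $\E|y-\theta^\star|^2\le\delta+2|\theta^\star|\,\|A^+\|\sqrt\delta$.
\end{corollary}
\begin{proof}
We have $J^\star\le\lambda(N^\star)^2/2$. The theorem gives $\E|f-b|^2+\lambda\E|x|^2\le\lambda((N^\star)^2+\delta)$, which implies both bounds. In the linear model, $|y|\le|x|$ and $N^\star=|\theta^\star|$. Since $\theta^\star$ lies in the row space of $A$,
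\[
|y-\theta^\star|^2=|y|^2-|\theta^\star|^2-2\langle\theta^\star,A^+(f-b)\rangle .
\]
Taking expectations completes the proof.
\end{proof}

\section{Conclusions}

Orthogonal hidden weights make the training of a wide deep network a convex problem in the distributions of its neurons. Noisy Riemannian gradient flow solves this problem to any accuracy, in a time independent of the width (Theorem~\ref{thm:main}). The trained network competes with every contractive network of the same depth, and for a small ridge penalty it is nearly a minimum norm interpolant (Corollary~\ref{cor:minnorm}). This gives a criterion of the kind sought in \cite{GA}, for nonlinear networks of any depth.

The result has limits. It concerns continuous time and requires noise. We give no rate, and our bounds on the time and the width may grow very quickly with the sample size and the accuracy. The activation must be smooth, which excludes ReLU itself. The skip connection or the penalty is needed to keep the Gram matrices nondegenerate in Lemma~\ref{lem:transfer} and to control the terms $e_l$ in Lemma~\ref{lem:convex}. We do not know whether both can be dropped for a nonlinear activation.

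\end{document}
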